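# Receding-Horizon Gradient Descent Ascent for Robust Mean-Field Control: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that the Receding-horizon Gradient Descent Ascent (RGDA) algorithm of Zaman, Laurière, Koppel and Başar (2024) converges to the Nash equilibrium of a zero-sum Linear Quadratic Mean-Field Type Game. Completing one square shows that errors of size $\epsilon$ in the future controllers create a gradient of size only $O(\epsilon^2)$ at the current Nash controller. The same accuracy can therefore be maintained at every timestep, and a single induction handles both loops of the algorithm. When the random perturbations are drawn in opposite pairs, we obtain the original theorem with its stated hyper-parameters. When they are drawn independently, we show that the stated mini-batch size is insufficient, and we prove the theorem with a corrected size that is sharp up to a logarithm.

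## 1. Introduction

Reinforcement Learning (RL) for a large population of cooperating agents must cope with disturbances that the model does not describe. In the Linear Quadratic (LQ) setting, Zaman et al. (2024a), cited below as [Z], cast this problem as a zero-sum Mean-Field Type Game (MFTG) between the controller and the disturbance. Their RGDA algorithm learns the equilibrium backwards in time, using only evaluations of the cost. Their main result, [Z, Theorem 5], states that all the learned controllers lie within $O(\epsilon)$ of the Nash controllers.

The original proof has two parts. The inner-loop analysis combines a matrix inequality of Fallah et al. (2020) with two imported lemmas on zero-order gradients. The outer-loop analysis follows three sequences of value matrices, perturbs a matrix inverse by a Neumann series, and solves a coupled recursion involving eight constants.

We instead measure every iterate directly against the Nash controller. This requires one matrix identity, one contraction estimate and Hoeffding's inequality. We never solve a perturbed Riccati equation or estimate a perturbed inverse, and there is no smoothing bias to control.

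Section 2 recalls the model and Section 3 its equilibrium. Section 4 describes RGDA and states the results. Theorem 2 is the implication established in the original proof of [Z, Theorem 5], from small inner-loop errors to small Nash errors. Theorem 3 is the complete guarantee, including the inner loop. Section 5 shows why one hyper-parameter must be corrected under independent sampling. All proofs are in the Supplementary Materials.

**Literature Review:** Receding-horizon policy gradient was developed for the LQ regulator by Zhang and Başar (2023). It was extended to zero-sum MFTGs in [Z] and to general-sum MFTGs by Zaman et al. (2024b). For the regulator, Neshaei Moghaddam et al. (2025) improved the dependence on the horizon, using non-expansiveness of the Riccati map in a Riemannian metric. We do not pursue horizon dependence here.

Our ingredients are known. Completion of squares is classical in LQ games (Başar and Bernhard, 2008) and underlies the cost-difference formula of Fazel et al. (2018). The quadratic effect of a controller error on the value appears in the regulator analyses above, and in the study by Lee (2027) of a model-based method for zero-sum games. The closest precedent for Lemma 1 and Theorem 2 is Huh (2026, Appendix B.2), who completes the square to bound the effect of later errors on a greedy controller in a single-player problem.

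The contraction of gradient steps for a strongly monotone field is also standard; see Fallah et al. (2020). Spherical gradient estimates were used by Flaxman et al. (2005). Pairing the perturbations gives the familiar two-point estimator (Malik et al., 2019; Zhang and Başar, 2023), which yields linear convergence for the regulator (Mohammadi et al., 2019). Our contribution is to assemble these ideas into one short argument for RGDA, and to determine the mini-batch size it needs.

## 2. Formulation

Let $z_t\in\mathbb R^m$ be the mean-field and $y_t\in\mathbb R^m$ the deviation of an agent's state from it. The control $u^1_t\in\mathbb R^p$ and the disturbance $u^2_t\in\mathbb R^m$ are
$$u^1_t=-K^1_ty_t-L^1_tz_t,\qquad u^2_t=K^2_ty_t+L^2_tz_t .$$
We start from the closed-loop dynamics of [Z, Section 4]. For $0\le t<T$,
$$y_{t+1}=(A_t-B_tK^1_t+K^2_t)y_t+\omega^y_t,\qquad z_{t+1}=(\tilde A_t-\tilde B_tL^1_t+L^2_t)z_t+\omega^z_t .$$
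The noise $(\omega^y_t,\omega^z_t)$ is centered and independent of the past. Its covariance $\Omega$ may depend on the number of simulated agents, but not on the controllers.

We treat the two processes together by using block-diagonal matrices:
$$\theta^j_t=\operatorname{diag}(K^j_t,L^j_t),\quad \mathsf A_t=\operatorname{diag}(A_t,\tilde A_t),\quad \mathsf B_t=\operatorname{diag}(B_t,\tilde B_t),\quad \mathsf Q_t=\operatorname{diag}(Q_t,\bar Q_t),$$
where $Q_t,\bar Q_t\succ0$ are the state weights. A *joint controller* is a pair $\theta=(\theta^1,\theta^2)$ of this form. All norms and inner products are Frobenius. In particular, a bound on $\|\theta_t-\theta^*_t\|$ bounds the errors in $K^1_t,K^2_t,L^1_t,L^2_t$, also in spectral norm.

For an attenuation level $\gamma>0$, define
$$F_t(\theta)=\mathsf A_t-\mathsf B_t\theta^1+\theta^2,$$
$$\Phi_t(\theta,P)=\mathsf Q_t+(\theta^1)^\top\theta^1-\gamma^2(\theta^2)^\top\theta^2+F_t(\theta)^\top PF_t(\theta).$$
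The running cost is the quadratic form of $\Phi_t(\theta_t,0)$ at $(y_t,z_t)$, and the terminal cost is that of $\mathsf Q_T$. Player 1 minimizes the expected total cost and player 2 maximizes it. The value matrices of a sequence of joint controllers are
$$P_T=\mathsf Q_T,\qquad P_t=\Phi_t(\theta_t,P_{t+1}).\tag{1}$$

## 3. Robust Mean-Field Control

**Nash equilibrium of the zero-sum MFTG:** In block form, the two Riccati recursions of [Z] read
$$M_T=\mathsf Q_T,\qquad M_t=\mathsf Q_t+\mathsf A_t^\top M_{t+1}\Lambda_t^{-1}\mathsf A_t,\qquad \Lambda_t=I+(\mathsf B_t\mathsf B_t^\top-\gamma^{-2}I)M_{t+1}.$$
We keep the standing assumption of [Z] that this recursion is well defined and that
$$0\preceq M_t\prec\gamma^2I\quad\text{for all }t.\tag{2}$$
The Nash controllers are then given by the classical formulas (Başar and Bernhard, 2008, Chapter 3)
$$\theta^{1*}_t=\mathsf B_t^\top M_{t+1}F^*_t,\qquad \theta^{2*}_t=\gamma^{-2}M_{t+1}F^*_t,\qquad F^*_t:=\Lambda_t^{-1}\mathsf A_t.\tag{3}$$
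Our proofs use nothing about the equilibrium beyond these formulas.

## 4. Reinforcement Learning for Robust Mean-Field Control

**Receding-horizon cost:** At timestep $t$, the future controllers $(\theta_s)_{s>t}$ are frozen. The states $y_t,z_t$ are drawn with mean zero and covariances $\Sigma_y,\Sigma_z$. As the proof in [Z] also requires, $W:=\operatorname{diag}(\Sigma_y,\Sigma_z)\succ0$. The expected cost from time $t$ onwards, when $\theta$ is used at time $t$, is the quadratic function
$$J_t(\theta)=\operatorname{Tr}\big(\Phi_t(\theta,P_{t+1})W\big)+\sum_{s=t+1}^T\operatorname{Tr}(P_s\Omega).$$
Its descent-ascent field $V_t=(\nabla_1J_t,-\nabla_2J_t)$ is
$$V_t(\theta)=2\Big(\big[\theta^1-\mathsf B_t^\top P_{t+1}F_t(\theta)\big]W,\ \big[\gamma^2\theta^2-P_{t+1}F_t(\theta)\big]W\Big).\tag{4}$$
When $J_t$ is strongly convex-concave, its saddle point $\tilde\theta_t$ is the unique zero of $V_t$. Following [Z], we call it the *target controller*.

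**The RGDA algorithm:** As in [Z], the learner can evaluate $J_t$. Let $n_j$ be the dimension of player $j$'s parameter space, and let $n=\max(n_1,n_2)$. Given a mini-batch size $N_b$ and a smoothing radius $r$, player $j$ estimates $\nabla_jJ_t(\theta)$ by
$$\hat g_j(\theta)=\frac{n_j}{N_b\,r}\sum_{i=1}^{N_b}J_t(\theta+re_i)\,e_i .\tag{5}$$
Each $e_i$ is uniform on the unit sphere of that player's parameter space, and each estimate uses a fresh batch. The formula in [Z] does not specify the joint law within a batch, so we treat two choices:

- *Independent sampling:* all the $e_i$ are independent.
- *Paired sampling:* $N_b$ is even, and the batch consists of $N_b/2$ independent pairs $(e,-e)$.

Let $\Pi_j$ be the Euclidean projection onto $\Theta^j=\{\|\theta^j\|^2\le D\}$, and let $\Theta=\Theta^1\times\Theta^2$. As in [Z], $D$ is large enough that every $\theta^*_t$ lies in $\Theta$.

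> **Algorithm 1 (RGDA, from [Z]).** For $t=T-1,\dots,0$:
>
> 1. Set $\theta=0$.
> 2. For each inner iteration $k$, update $\theta^1\leftarrow\Pi_1(\theta^1-\eta_k\hat g_1(\theta))$ and then $\theta^2\leftarrow\Pi_2(\theta^2+\eta_k\hat g_2(\theta))$.
> 3. Freeze $\theta_t=\theta$.

**Convergence analysis:** All the control theory we need is contained in one lemma.

**Lemma 1.** *There are constants $0<\mu\le\ell$ and $0<\epsilon_0\le1/2$, depending only on the model, with the following property. Suppose that $\epsilon\le\epsilon_0$ and $\|\theta_s-\theta^*_s\|\le\epsilon$ for $t<s<T$. Then $V_t(\theta)=S(\theta-\theta^*_t)+b$, where $S$ is linear and, for all $\Delta$,*
$$\langle S\Delta,\Delta\rangle\ge\mu\|\Delta\|^2,\qquad\|S\Delta\|\le\ell\|\Delta\|,\qquad\|b\|\le\mu\epsilon/10 .$$
*In particular, $J_t$ is strongly convex-concave and $\|\tilde\theta_t-\theta^*_t\|\le\epsilon/10$.*

The factor $1/10$ is available because $b$ is in fact $O(\epsilon^2)$. The lemma immediately controls the outer loop, whatever method is used in the inner loop.

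**Theorem 2.** *Let $\sigma\le\epsilon_0/2$. Suppose that, whenever $J_t$ is strongly convex-concave, the inner loop returns $\theta_t$ with $\|\theta_t-\tilde\theta_t\|\le\sigma$. Then every $J_t$ is strongly convex-concave, and $\|\theta_t-\theta^*_t\|\le2\sigma$ for all $t$.*

The corresponding factor in the original proof is exponential in $T$. Here it is $2$, although the threshold $\epsilon_0$ may be exponentially small in $T$. We now state the main result, which assumes nothing about the output of the inner loop.

**Theorem 3.** *There are constants $\eta_0,C>0$, depending only on the model and $D$, with the following property. Let $0<\epsilon\le\epsilon_0$, $0<\delta<1$, $0<r\le1$, and $0<\eta\le\eta_k\le\eta_0$ for all $k$. With $\rho=\max(1,\operatorname{diam}\Theta)$, put*
$$k_0=\Big\lceil\frac{5}{2\mu\eta}\log\frac{2\rho}{\epsilon}\Big\rceil,\qquad\lambda=\log\frac{4nTk_0}{\delta}.$$
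*Suppose that each inner loop runs for at least $k_0$ iterations, and that either*

*(a) sampling is paired and $N_b\ge C\lambda$, or*

*(b) sampling is independent and $N_b\ge C\lambda/(r\epsilon)^2$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\theta_t-\theta^*_t\|\le\epsilon\quad\text{and}\quad\|\theta_t-\tilde\theta_t\|^2\le\epsilon\qquad\text{for all }0\le t<T.$$

These two inequalities give the conclusions of [Z, Theorem 5] and [Z, Theorem 4], respectively. The hyper-parameters stated there are a small learning rate (constant in their proof), $\Omega(\log(1/\epsilon))$ iterations, $N_b=\Omega(1/\epsilon)$ and $r=O(\epsilon)$. For small $\epsilon$ they satisfy case (a), even with $\delta=e^{-\Omega(1/\epsilon)}$. Thus both theorems hold as stated under paired sampling.

## 5. A Scalar Example

Pairing is our specification of (5), and the concentration argument in [Z] suggests that independent sampling was intended. Under that reading, the stated hyper-parameters do not suffice.

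**Proposition 4.** *Take $T=m=p=1$, $\mathsf A_0=0$, $\mathsf B_0=\mathsf Q_0=\mathsf Q_1=W=I$, $\gamma^2=2$ and $D=1/2$. Run Algorithm 1 for any positive number of iterations, with independent sampling, a constant learning rate $\eta$, and $r\le1$. Then, for $0<s\le1/2$,*
$$\mathbb P\big(\|\theta_0-\theta^*_0\|\le s\big)\le C'\Big(\frac{s\,r\sqrt{N_b}}{\eta}+\frac1{\sqrt{N_b}}\Big),$$
*where $C'$ depends only on the noise covariance.*

Fix $\eta$ and take $N_b=\lceil1/\epsilon\rceil$ and $r=\epsilon$. The error then exceeds $1/2$ with probability $1-O(\sqrt\epsilon)$. One source of the discrepancy is that the concentration bound quoted in [Z] decays like $N_b^{-1}$, whereas an independent average fluctuates at order $N_b^{-1/2}$.

Taking $s=O(\epsilon)$ shows that accuracy $O(\epsilon)$ fails whenever $N_b\to\infty$ and $N_b=o((r\epsilon)^{-2})$. In this sense, for a fixed learning rate, Theorem 3(b) is sharp up to the factor $\lambda$.

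## 6. Conclusion

We have proved the convergence of RGDA by one backward induction that keeps the same tolerance at every timestep. The argument works because future errors affect the gradient at the Nash controller only to second order. Like [Z], it assumes access to expected costs. Learning from the costs of individual trajectories would add a further sampling error, which we have not analyzed.

## References

- T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach.* Birkhäuser, 2008.
- A. Fallah, A. Ozdaglar, and S. Pattathil. An optimal multistage stochastic gradient method for minimax problems. *IEEE CDC*, 3573–3579, 2020.
- M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 1467–1476, 2018.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
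- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
- J. Huh. Amortized feedback planning: turning model-based rollouts into executable policies. arXiv:2609.35012, 2026.
- D. Lee. Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control. arXiv:2612.45609, 2027.
- D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, and M. Wainwright. Derivative-free methods for policy optimization: guarantees for linear quadratic systems. *AISTATS*, 2916–2925, 2019.
- H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović. Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. arXiv:1912.11899, 2019.
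- A. Neshaei Moghaddam, A. Olshevsky, and B. Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210, 2025.
- [Z] M. A. uz Zaman, M. Laurière, A. Koppel, and T. Başar. Robust cooperative multi-agent reinforcement learning: a mean-field type game perspective. *L4DC*, PMLR 242:770–783, 2024a. Full version: arXiv:2406.13992.
- M. A. uz Zaman, A. Koppel, M. Laurière, and T. Başar. Independent RL for cooperative-competitive agents: a mean-field perspective. arXiv:2403.11345, 2024b.
- X. Zhang and T. Başar. Revisiting LQR control from the perspective of receding-horizon policy gradient. *IEEE Control Systems Letters*, 2023. arXiv:2302.13144.

# Supplementary Materials

## Proof of Lemma 1

We first complete the square at an arbitrary timestep $s$. Drop the index $s$ and write $M=M_{s+1}$. By (3),
$$F(\theta^*)=\mathsf A-(\Lambda-I)F^*=F^*,\qquad \Phi(\theta^*,M)=\mathsf Q+(F^*)^\top\Lambda^\top MF^*=M_s .$$
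The part of $\Phi(\theta^*+\Delta,M)$ that is linear in $\Delta$ equals
$$(\Delta^1)^\top(\theta^{1*}-\mathsf B^\top MF^*)+(\Delta^2)^\top(MF^*-\gamma^2\theta^{2*})$$
plus its transpose, and it vanishes by (3). Hence $\Phi_s(\theta^*_s+\Delta,M_{s+1})=M_s+H_s(\Delta)$, where $H_s$ is homogeneous quadratic in $\Delta$. Together with (1), this gives
$$P_s-M_s=F_s(\theta_s)^\top(P_{s+1}-M_{s+1})F_s(\theta_s)+H_s(\theta_s-\theta^*_s).\tag{6}$$

For $s>t$ we have $\|\theta_s-\theta_s^*\|\le\epsilon\le1$. Thus $\|F_s(\theta_s)\|\le f$ and $\|H_s(\theta_s-\theta_s^*)\|\le h\epsilon^2$, where $f,h$ depend only on the model. Since $P_T=M_T$, iterating (6) gives
$$\|P_{t+1}-M_{t+1}\|\le h\epsilon^2\sum_{i=0}^{T-1}f^{2i}.\tag{7}$$

Now write $P=P_{t+1}$. The field (4) is affine, so let $S$ be its linear part and $b=V_t(\theta^*_t)$. By (7), $P$ is bounded, which gives the constant $\ell$. By (3) and (7),
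$$b=-2\Big(\mathsf B_t^\top(P-M_{t+1})F^*_tW,\ (P-M_{t+1})F^*_tW\Big)=O(\epsilon^2).$$

In $\langle S\Delta,\Delta\rangle$, the mixed terms $-2\operatorname{Tr}((\Delta^1)^\top\mathsf B_t^\top P\Delta^2W)$ and $2\operatorname{Tr}((\Delta^2)^\top P\mathsf B_t\Delta^1W)$ cancel. Therefore
$$\langle S\Delta,\Delta\rangle=2\operatorname{Tr}\Big(\big[(\Delta^1)^\top(I+\mathsf B_t^\top P\mathsf B_t)\Delta^1+(\Delta^2)^\top(\gamma^2I-P)\Delta^2\big]W\Big).$$
By (2), there is $\nu>0$ such that $I+\mathsf B_t^\top M_{t+1}\mathsf B_t\succeq\nu I$ and $\gamma^2I-M_{t+1}\succeq\nu I$ for all $t$. Set $\mu=\nu\lambda_{\min}(W)$. Using (7), choose $\epsilon_0$ so small that both matrices remain $\succeq(\nu/2)I$ with $P$ in place of $M_{t+1}$, and that $\|b\|\le\mu\epsilon/10$. This proves the three inequalities.

Taking $\Delta^2=0$ or $\Delta^1=0$ shows that $J_t$ is strongly convex-concave. Finally, $V_t(\tilde\theta_t)=0$ gives
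$$\mu\|\tilde\theta_t-\theta^*_t\|\le\|S(\tilde\theta_t-\theta^*_t)\|=\|b\|\le\mu\epsilon/10.\qquad\square$$

## Proof of Theorem 2

We use backward induction. Suppose that $\|\theta_s-\theta^*_s\|\le2\sigma$ for $t<s<T$, which is vacuous when $t=T-1$. Lemma 1 with $\epsilon=2\sigma$ shows that $J_t$ is strongly convex-concave and that $\|\tilde\theta_t-\theta^*_t\|\le\sigma/5$. Hence $\|\theta_t-\theta^*_t\|\le\sigma+\sigma/5\le2\sigma$. $\square$

## Proof of Theorem 3

Set $\alpha=\mu/(100\ell)$ and $\eta_0=\alpha/\ell$.

**Accuracy of the gradient estimates.** Consider one estimate (5), conditionally on everything before it, and let $g=\nabla_jJ_t(\theta)$. Since $J_t$ is quadratic, there is a quadratic form $q$ such that
$$\frac{n_j}{r}J_t(\theta+re)\,e=n_j\langle g,e\rangle e+\frac{n_j}{r}\big(J_t(\theta)+r^2q(e)\big)e .$$
The first term has mean $g$, because $\mathbb E[ee^\top]=I/n_j$. The second is odd in $e$, so it has mean zero and cancels exactly within a pair. The current and future controllers lie in the compact set $\Theta$, so $|J_t(\theta)|+|q(e)|\le G$ for a constant $G$.

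Thus $\hat g_j$ is an average of at least $N_b/2$ independent vectors with mean $g$ and norm at most $n(\|g\|+w)$. Here $w=0$ in case (a) and $w=G/r$ in case (b).

Hoeffding's inequality (Hoeffding, 1963) states that an average of $N$ independent variables in $[-R,R]$ deviates from its mean by more than $R\sqrt{2\lambda/N}$ with probability at most $2e^{-\lambda}$. Applying it to each coordinate gives, with probability at least $1-2ne^{-\lambda}$,
$$\|\hat g_j-g\|\le2n^{3/2}\sqrt{\lambda/N_b}\,(\|g\|+w).$$
With $C=4n^3\alpha^{-2}\max(1,G^2/\ell^2)$, in both cases this implies
$$\|\hat g_j-g\|\le\alpha(\|g\|+\ell\epsilon).\tag{8}$$
The last $k_0$ iterations of the $T$ inner loops use $2Tk_0$ estimates. By a union bound, all of them satisfy (8) with probability at least $1-\delta$. We work on this event from now on.

**The induction.** Suppose that $\|\theta_s-\theta^*_s\|\le\epsilon$ for $t<s<T$, so that Lemma 1 applies to $V=V_t$. Consider one of the last $k_0$ iterations at timestep $t$, taking $\theta$ to $\theta^+$. Let $\theta'$ be the point reached after its descent step, and put
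$$v=(\hat g_1(\theta),-\hat g_2(\theta')),\qquad d=\|\theta-\theta^*_t\|,\qquad Z=\|V(\theta)\|+\ell\epsilon\le\ell(d+2\epsilon).$$

By (8), the error in $\hat g_1(\theta)$ is at most $\alpha Z$. Projections are non-expansive, so $\|\theta'-\theta\|\le2\eta_kZ$, and hence $\|V(\theta')-V(\theta)\|\le2\alpha Z$. By (8) again, the error in $\hat g_2(\theta')$ is at most $\alpha(Z+2\alpha Z)\le2\alpha Z$. Adding these three errors gives
$$\|v-V(\theta)\|\le5\alpha Z\le\frac{\mu}{20}(d+2\epsilon).$$
The same bound holds for simultaneous updates, where $\theta'=\theta$.

Since $\eta_k\ell^2\le\mu$, Lemma 1 gives
$$\|\Delta-\eta_kS\Delta\|^2\le(1-2\eta_k\mu+\eta_k^2\ell^2)\|\Delta\|^2\le(1-\eta_k\mu/2)^2\|\Delta\|^2 .$$
Now $\theta^+$ is the projection of $\theta-\eta_kv$ onto $\Theta$, and $\theta^*_t\in\Theta$. Therefore $d^+=\|\theta^+-\theta^*_t\|$ satisfies
$$d^+\le\Big(1-\frac{\eta_k\mu}{2}\Big)d+\eta_k\|b\|+\eta_k\|v-V(\theta)\|\le\Big(1-\frac{2\eta_k\mu}{5}\Big)d+\frac{\eta_k\mu\epsilon}{5}.$$
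Equivalently, $d^+-\epsilon/2\le(1-2\eta_k\mu/5)(d-\epsilon/2)$. Before the last $k_0$ iterations we have $d\le\rho$, so
$$\|\theta_t-\theta^*_t\|\le\frac\epsilon2+\rho\,e^{-2\eta\mu k_0/5}\le\epsilon .$$
This closes the induction. Finally, Lemma 1 and $\epsilon\le1/2$ give $\|\theta_t-\tilde\theta_t\|^2\le(1.1\,\epsilon)^2\le\epsilon$. $\square$

## Proof of Proposition 4

Here $M_0=M_1=I$, so (2) holds and $\theta^*_0=0$. Identifying each $\theta^j$ with a vector in $\mathbb R^2$, we have
$$J_0(\theta)=2+\operatorname{Tr}\Omega+\|\theta^1\|^2-2\|\theta^2\|^2+\|\theta^2-\theta^1\|^2,$$
which is at least $1$ on $\Theta$.

Condition on the iterate $\theta$ before the last descent step, and let $g=\nabla_1J_0(\theta)$. The first coordinate of $\hat g_1(\theta)$ is $\frac{2}{N_br}\sum_iX_i$, where
$$X_i=\big(J_0(\theta)+2r^2\big)e_{i,1}+r\langle g,e_i\rangle e_{i,1}.$$
The $X_i$ are i.i.d. and bounded uniformly in $\theta$ and $r$. The first term is odd in $e_i$ and the second is even, so they are uncorrelated. Hence $\operatorname{Var}X_i\ge\mathbb E[e_{i,1}^2]=1/2$.

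The Berry–Esseen theorem (Feller, 1971, Section XVI.5) states that the distribution function of the standardized sum differs from the standard normal one by at most
$$\frac{3\,\mathbb E|X_1-\mathbb EX_1|^3}{(\operatorname{Var}X_1)^{3/2}\sqrt{N_b}}.$$
It follows that $\sum_iX_i$ lies in any given interval of length $a$ with probability at most $C'(a+1)/\sqrt{N_b}$.

If the output satisfies $\|\theta^1_0\|\le s$, then the last projection $\Pi_1$ was inactive, because $s<\sqrt D$. This confines $\sum_iX_i$ to an interval of length $sN_br/\eta$ determined by $\theta$. Taking $a=sN_br/\eta$ and averaging over $\theta$ proves the claim. $\square$
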